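# Differentially Private Distributed Convex Optimization at the Price of the Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many distributed optimization models, each agent controls a large zone whose interior variables are tied by constraints to a few variables on a cut, and only the cut variables must be agreed on. We ask whether the accuracy lost to differential privacy must grow with the zones. It need not. For $P$ zones with at most $\kappa$ cut variables each, we give an algorithm with no trusted party whose expected error is $\tilde O(P\kappa^2\nu)$, where $\nu$ is the squared sensitivity divided by the total privacy budget. The bound contains neither the dimension nor the conditioning of the local constraints, and every proposal an agent sends is locally feasible. For bounded $\kappa$ it is optimal up to logarithms, even against a trusted server. Gaussian objective perturbation in linearized ADMM, in contrast, loses $\Omega(Pn\nu/\log n)$ on zones with $n$ interior variables and one cut variable, however it is tuned. The main tool is a new sensitivity, that of the square root of the Fenchel–Young gap. It survives partial minimization and conjugation, and it exactly characterizes the Rényi privacy of convex exponential mechanisms over all temperatures and linear tilts.

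## 1. Introduction

We study $P$ agents that jointly solve

$$
F^*:=\min_{w\in\mathbb R^k,\ z_p\in\mathcal W_p}\ \sum_{p=1}^P f_p(z_p;\mathcal D_p)\quad\text{s.t.}\quad B_pz_p=A_pw,\ \ \forall p\in[P]. \tag{1.1}
$$

The set $\mathcal W_p\subset\mathbb R^{n_p}$ is compact, convex, and independent of the private dataset $\mathcal D_p$. The function $f_p$ is continuous and convex, and the model is feasible. The matrix $B_p$ is arbitrary, while $A_p$ selects $k_p$ coordinates of $w$, with $1\le k_p\le\kappa$. Every coordinate is selected at least once, so $K:=\sum_pk_p$ satisfies $\max\{k,P\}\le K\le P\kappa$. We call $w$ the *cut*.

The motivating case is the power flow model of Ryu and Kim [19, Section 6.1 and Appendix D]. A zone there may have many buses and few tie lines. Its objective penalizes unmet demand and has the form

$$
f_p(z_p;d_p)=\|C_pz_p-d_p\|^2+c_p(z_p), \tag{1.2}
$$

where we also allow a public convex cost $c_p$. Neighboring datasets differ by at most $\beta$ in one demand.

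The algorithm of [19] randomizes all of $z_p$, and its error bounds grow with the local dimension. Yet an agent need not publish its interior variables. Once the cut is fixed, it can compute them from its exact data. The demands sit in the interior, however, and the constraints may amplify their effect on the cut by an arbitrary factor. This raises the question of the paper: *does an agent pay for the size of its zone, or only for the size of its cut?*

### 1.1. Related literature

When the whole solution is released, differential privacy (DP) has an unavoidable polynomial cost in the dimension [2]. Private versions of the alternating direction method of multipliers (ADMM) perturb the local solution [15] or the local objective [19], and they incur such a cost.

Some works release less. Dvorkin et al. [7] perturb only the boundary voltage angles of a DC power flow model. Their sensitivity bound is specific to that model, and they assess accuracy numerically. Hsu et al. [14] publish noisy prices and let each agent compute its own decision. Their error depends on the number of coupling constraints rather than on local dimensions. However, they use a trusted aggregator and hide an agent's entire contribution, so their error does not shrink with $\beta$. Lowy and Liu [17] obtain bounds free of the inner dimension for centralized bilevel problems. Their inner problem is unconstrained, and their bounds grow with its Lipschitz or smoothness constants.

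The closest privacy theorem is that of Gopi, Lee, and Liu [10], extended to general norms in [11]. It treats the exponential mechanism [18] for strongly convex losses with Lipschitz differences. Eliminating interior variables can destroy both hypotheses (Section 3.2). Our theorem contains their Rényi bound with the same constant, although we do not recover their full Gaussian tradeoff curve.

We borrow several techniques:

- The use of the Prékopa–Leindler inequality follows the pattern of [3].
- Sampling from ADMM-type subproblems appears in [20].
- Spending privacy mainly on rounds that cause an update is the idea of [13].
- A total number of cutting planes nearly linear in $K$ was achieved, without privacy, in [6].
- Our cutting planes come from the Fitzpatrick function [9], and our sum over penalty parameters discretizes an identity of De Giorgi [1, Section 3.1].
- Moment matching for lower bounds is from [5, 16].

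To our knowledge, the optimal private error for (1.1) has not been studied before.

### 1.2. Contributions

For (1.2), put $\nu=\beta^2/\bar\mu$, where $\bar\mu$ is each agent's concentrated DP budget for the whole transcript.

First, we introduce the *gap sensitivity*. Constraints, elimination of variables, and duality cannot increase it, and it is the exact calibration for convex exponential mechanisms (Lemma 4.2 and Theorem 4.3). It follows that the optimal error with a trusted server is $\Theta(k\nu)$ (Theorems 5.2 and 6.1).

Second, we remove the trusted server. A sampled ADMM has an error bound independent of the zone sizes, but it decays only as $\sqrt\nu$ (Theorem 5.3). Our main algorithm attains $\tilde O(K\kappa\nu)$ (Theorem 5.4). This is optimal up to logarithms on every network with bounded $\kappa$. For large $\kappa$, a factor $\kappa$ remains between the bounds.

Third, no method based on Gaussian-perturbed gradients can match this. Such methods, including that of [19] with any number of local updates, lose $\Omega(Pn\nu/\log n)$ even when $\kappa=1$ (Theorem 6.2).

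### 1.3. Notation and organization of the paper

Norms $\|\cdot\|$ are Euclidean, $V^*$ is the convex conjugate of $V$, and $\mathrm{Lap}(b)$ is the centered Laplace law of scale $b$. The law $\mathrm{Gibbs}(Q,\tau)$ has density proportional to $e^{-Q/\tau}$ on the affine hull of the domain of $Q$. A tilde marks an object built from a neighboring dataset. Minimizers, samples, and centroids are taken to be exact.

Section 2 gives background and Section 3 the algorithms. Sections 4 and 5 analyze privacy and convergence, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

### 2.1. ADMM subproblems on the cut

The value function of agent $p$ is

$$V_p(y):=\min\{f_p(z_p):z_p\in\mathcal W_p,\ B_pz_p=y\}.$$

It is closed and convex, and its domain $\mathcal Y_p:=B_p\mathcal W_p$ is compact and independent of the data. Given $(w,\lambda_p)$ and a penalty $\rho>0$, the ADMM subproblem and its dual have the objectives

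$$
\begin{aligned}
Q_{p,\rho}(y)&:=V_p(y)-\langle\lambda_p,y\rangle+\tfrac\rho2\|y-A_pw\|^2,\\
Q^\circ_{p,\rho}(\eta)&:=V_p^*(\eta)-\langle\eta,A_pw\rangle+\tfrac1{2\rho}\|\eta-\lambda_p\|^2 .
\end{aligned}\tag{2.1}
$$

Let $y_{p,\rho}$ minimize $Q_{p,\rho}$. The *residual* is $r_{p,\rho}:=\sqrt{\rho/2}\,\|y_{p,\rho}-A_pw\|$.

### 2.2. Differential privacy

**Definition 2.1** ([4]). A mechanism is $\bar\mu$-zCDP if its output laws $\pi,\tilde\pi$ on any two neighboring datasets satisfy

$$D_a(\pi\|\tilde\pi):=\tfrac1{a-1}\ln\textstyle\int\pi^a\tilde\pi^{1-a}\le a\bar\mu,\qquad\forall a>1.$$

We require this of the entire transcript, for each agent, with the data and randomness of all other parties fixed.

**Lemma 2.2** ([4]). Budgets add under adaptive composition and are preserved by postprocessing. An $(\epsilon,0)$-DP mechanism is $\epsilon^2/2$-zCDP. A $\bar\mu$-zCDP mechanism is $(\bar\mu+2\sqrt{\bar\mu\ln(1/\delta)},\delta)$-DP, and its laws on datasets $m$ steps apart have Kullback–Leibler divergence at most $m^2\bar\mu$.

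**Lemma 2.3** (AboveThreshold [8, Theorem 3.23]). Draw $\xi_0\sim\mathrm{Lap}(2s/\epsilon)$. For adaptively chosen real queries $g_i$ of sensitivity at most $s$, report whether $g_i+\xi_i\ge\xi_0$, with independent $\xi_i\sim\mathrm{Lap}(4s/\epsilon)$, and stop at the first positive answer. This procedure is $(\epsilon,0)$-DP.

## 3. Differentially private optimization on the cut

The Fenchel–Young gap of a closed proper convex function $V$ is

$$G_V(y,\lambda):=V(y)+V^*(\lambda)-\langle\lambda,y\rangle\in[0,\infty].$$

It is the suboptimality of the decision $y$ at the price $\lambda$.

**Definition 3.1.** Closed proper convex functions $V,\tilde V$ are *$s$-close* if, everywhere,

$$\sqrt{G_{\tilde V}}\le\sqrt{G_V}+s\quad\text{and}\quad\sqrt{G_V}\le\sqrt{G_{\tilde V}}+s.$$

Model (1.1) has *gap sensitivity* $s$ if $f_p$ and $\tilde f_p$, extended by $+\infty$ outside $\mathcal W_p$, are $s$-close for all $p$ and all neighboring datasets.

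We assume throughout that the model has gap sensitivity $s>0$, and we set

$$\nu:=s^2/\bar\mu .$$

Lemma 4.2 shows that (1.2) has $s=\beta$, whatever $\mathcal W_p$, $B_p$, and $C_p$ are.

### 3.1. The proposed algorithms

The first algorithm replaces the local minimization of ADMM by a draw from $\mathcal Y_p$.

**Algorithm 1** (sampled ADMM). Set $y^1_p=\lambda_p^1=0$. For $t\in[T]$:

1. The server computes $w^{t+1}=\arg\min_w\sum_p\{\langle\lambda^t_p,A_pw\rangle+\frac\rho2\|A_pw-y_p^t\|^2\}$.
2. Each agent forms (2.1) at $(w^{t+1},\lambda^t_p)$ and sends $y_p^{t+1}\sim\mathrm{Gibbs}(Q_{p,\rho},T\nu)$.
3. All parties set $\lambda_p^{t+1}=\lambda_p^t+\rho(A_pw^{t+1}-y_p^{t+1})$.

The output is $\frac1T\sum_tw^{t+1}$.

Every agent pays in every round of Algorithm 1. In the second algorithm, the server proposes a cut $w$, prices $\lambda_p$, and payments $q_p$. An agent sends a vector only when it objects to the proposal.

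Let $U$ and $\gamma$ be public bounds on the cut variables and the prices (Assumption 5.1). The initial search region is

$$
\Omega_1:=\Big\{(w,\lambda,q):\ \|A_pw\|\le U,\ \|\lambda_p\|\le\gamma,\ |q_p|\le\gamma U\ \ \forall p,\quad \sum_pA_p^\top\lambda_p=0,\ \ \sum_pq_p=0\Big\}.
$$

The parameters are

$$
\begin{gathered}
R=1+\gamma U/\nu,\qquad J=\lceil2\log_2R\rceil,\qquad \rho_i=2^i\nu/U^2,\qquad T=\lceil7K\ln(12R^2)\rceil,\\
\ell=\ln(4PTJR),\qquad \tau_j=3j(1+\ln T)\nu,\qquad \omega_j=(3\kappa+18\ell^2)\tau_j .
\end{gathered}
$$

**Algorithm 2** (private objections). Each agent keeps a counter $j_p$, initially $1$, and a secret $\xi_p\sim\mathrm{Lap}(\sqrt{2\tau_{j_p}})$. For $t\in[T]$:

1. The server broadcasts the centroid $x^t=(w,\lambda,q)$ of $\Omega_t$.
2. The agents are polled in order until one objects. Agent $p$ sets $j=j_p$ and $h_p=q_p-\langle\lambda_p,A_pw\rangle$. If $2h_p+8\omega_j\le0$, it objects with $\rho=\rho_0$. Otherwise it objects with the first $\rho\in\{\rho_0,\dots,\rho_{J-1}\}$, if any, for which
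$$r_{p,\rho}+\xi\ \ge\ \sqrt{2h_p+8\omega_j}+\sqrt{\omega_j}+\xi_p .$$
Each test uses a fresh $\xi\sim\mathrm{Lap}(\sqrt{8\tau_j})$.
3. If nobody objects, the algorithm stops.
4. The objecting agent sends independent draws $\hat y\sim\mathrm{Gibbs}(Q_{p,\rho},\tau_j)$ and $\hat\lambda\sim\mathrm{Gibbs}(Q^\circ_{p,\rho},\tau_j)$. It then increments $j_p$ and redraws $\xi_p$.
5. The server sets $\Omega_{t+1}=\{x\in\Omega_t:\phi(x)\le\phi(x^t)\}$, where
$$\phi(w,\lambda,q):=\langle\hat\lambda,A_pw\rangle+\langle\lambda_p,\hat y\rangle-\langle\hat\lambda,\hat y\rangle-q_p. \tag{3.1}$$

The output is the last broadcast $w$.

In both algorithms, every primal message lies in $\mathcal Y_p$ and so extends to a point of $\mathcal W_p$. The server never uses the sets $\mathcal W_p$, and all sampling takes place in dimension at most $\kappa$.

### 3.2. Comparison with the existing DP algorithms

One might eliminate the interior variables and then apply an existing mechanism to $V_p$. The usual sensitivities do not survive this step.

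**Remark 3.2.** Take $f=(x-d)^2$ with $|d|\le1$, on $\mathcal W=\{(x,y):|y|\le1,\ Ny\le x\le N\}$, with cut variable $y$ and $N>1$. Then $V(y)=(Ny-d)_+^2$, which is not strongly convex. Changing $d$ by $\beta$ changes the slope of $V$ at $1$ by $2N\beta$, and it changes $V(1)-V(-1)$ by about as much when $N$ is large. Noise calibrated to gradients or to values therefore grows with $N$. The gap sensitivity remains $\beta$.

The alternative is to keep the interior variables and perturb the gradient of $f_p$, as in [19]. Theorem 6.2 shows that this costs a factor nearly linear in the zone size.

## 4. Privacy analysis

### 4.1. A calculus for the gap sensitivity

Functions that are $s$-close have the same domain. For $\theta\in(0,1)$, write $u_\theta=(1-\theta)u+\theta v$ and $c_\theta=\theta s^2/(1-\theta)$.

**Lemma 4.1.** Closed proper convex functions $V,\tilde V$ with common domain $\mathcal Y$ are $s$-close if and only if

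$$
V(u_\theta)+\theta\tilde V(u)\le V(u)+\theta\tilde V(v)+c_\theta,\qquad\forall u,v\in\mathcal Y,\ \theta\in(0,1), \tag{4.1}
$$

and the same holds with $V$ and $\tilde V$ exchanged.

*Proof.* For $g\ge0$ we have $(\sqrt g+s)^2=\inf_\theta\{g/\theta+s^2/(1-\theta)\}$. Hence $\sqrt{G_{\tilde V}}\le\sqrt{G_V}+s$ is equivalent to

$$\theta\, G_{\tilde V}(u,\lambda)\le G_V(u,\lambda)+c_\theta,\qquad\forall u\in\mathcal Y,\ \lambda,\ \theta. \tag{4.2}$$

Writing $\tilde V^*(\lambda)$ as a supremum over $v\in\mathcal Y$ turns (4.2) into

$$\langle\lambda,u_\theta\rangle-V^*(\lambda)+\theta\tilde V(u)\le V(u)+\theta\tilde V(v)+c_\theta,\qquad\forall u,v,\lambda,\theta.$$

The supremum over $\lambda$ of the first two terms is $V^{**}(u_\theta)=V(u_\theta)$. ∎

**Lemma 4.2.** Each of the following operations, applied to both functions, preserves $s$-closeness:

(a) conjugation;

(b) passing to $x\mapsto V(Mx)+g(x)$, with $M$ linear and $g$ closed and convex, if the result is proper;

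(c) passing to $y\mapsto\min\{V(z):Bz=y\}$, if the domain is compact.

Moreover:

(d) Suppose that, on their common domain and in some seminorm $|\cdot|$, the functions $V,\tilde V$ are $\alpha$-strongly convex and $V-\tilde V$ is $\Delta$-Lipschitz. Then they are $s$-close with $s^2=\Delta^2/(2\alpha)$.

*Proof.* Part (a) holds because $G_{V^*}(\lambda,y)=G_V(y,\lambda)$.

For (b), apply (4.1) at $Mu,Mv$ and add the convexity inequality $g(u_\theta)+\theta g(u)\le g(u)+\theta g(v)$.

For (c), let $z$ minimize $V$ on $\{Bz=u\}$, and let $z'$ minimize $\tilde V$ on $\{Bz=v\}$. Apply (4.1) at $z,z'$. The right-hand side is the required one. The left-hand side is at least the required one, since $B((1-\theta)z+\theta z')=u_\theta$ and $Bz=u$.

For (d), strong convexity and the Lipschitz bound give

$$V(u_\theta)+\theta\tilde V(u)-V(u)-\theta\tilde V(v)\le\theta\Delta|u-v|-\tfrac\alpha2\theta(1-\theta)|u-v|^2\le\frac{\theta\Delta^2}{2\alpha(1-\theta)}.\qquad∎$$

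For (1.2), use $|z|=\|C_pz\|$, $\alpha=2$, and $\Delta=2\beta$ to obtain $s=\beta$.

### 4.2. The sampling mechanism

**Theorem 4.3.** If $V,\tilde V$ are $s$-close and both Gibbs laws exist, then

$$D_a\big(\mathrm{Gibbs}(V,\tau)\,\big\|\,\mathrm{Gibbs}(\tilde V,\tau)\big)\le as^2/\tau,\qquad\forall a>1. \tag{4.3}$$

Conversely, let $V,\tilde V$ be closed, convex, and bounded on a common compact domain. Suppose that (4.3) holds in both orders for the pair $V-\langle\lambda,\cdot\rangle$, $\tilde V-\langle\lambda,\cdot\rangle$, for every $\lambda$ and every $\tau>0$. Then $V,\tilde V$ are $s$-close.

*Proof.* Put $\theta=1-1/a$, so that $c_\theta=(a-1)s^2$. Integrating over the common domain $\mathcal Y$, define

$$Z=\int e^{-V/\tau},\qquad\tilde Z=\int e^{-\tilde V/\tau},\qquad I=\int e^{-(aV-(a-1)\tilde V)/\tau}.$$

Then $(a-1)D_a=\ln(I\tilde Z^{a-1}Z^{-a})$. Inequality (4.1) says that, for all $u,v\in\mathcal Y$,

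$$\Big(e^{-(aV(u)-(a-1)\tilde V(u))/\tau}\Big)^{1-\theta}\Big(e^{-\tilde V(v)/\tau}\Big)^{\theta}\le e^{(c_\theta-V(u_\theta))/\tau}.$$

The Prékopa–Leindler inequality states that, for nonnegative measurable functions, $g_0(u)^{1-\theta}g_1(v)^\theta\le g(u_\theta)$ for all $u,v$ implies $(\int g_0)^{1-\theta}(\int g_1)^\theta\le\int g$. We apply it on the affine hull of $\mathcal Y$, extending the three functions by zero. This gives $I^{1/a}\tilde Z^{1-1/a}\le e^{c_\theta/\tau}Z$, which is (4.3).

For the converse, fix $\lambda$ and let $g=G_V(\cdot,\lambda)$ and $\tilde g=G_{\tilde V}(\cdot,\lambda)$. These define the tilted Gibbs laws, and both have minimum zero. Form $Z,\tilde Z,I$ from $g,\tilde g$.

For bounded $\psi$, the quantity $\tau\ln\int_{\mathcal Y}e^{\psi/\tau}$ tends to the essential supremum of $\psi$ as $\tau\to0$. For linear combinations of $g,\tilde g$ this equals the supremum, because closed convex functions are continuous on the relative interior of $\mathcal Y$ and along each segment in $\mathcal Y$. Thus $\tau\ln Z\to0$ and $\tau\ln\tilde Z\to0$. Multiplying (4.3) by $(a-1)\tau$ and passing to the limit yields

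$$(a-1)\tilde g-ag\le a(a-1)s^2\quad\text{on }\mathcal Y.$$

Division by $a$ gives (4.2). The other order is symmetric. ∎

### 4.3. Total privacy leakage

**Theorem 4.4.** The transcripts of Algorithms 1 and 2 are $\bar\mu$-zCDP for every agent.

*Proof.* Fix an agent $p$, two neighboring datasets, and the past transcript. By Lemma 4.2, the two versions of each of $V_p$, $V_p^*$, $Q_{p,\rho}$, and $Q^\circ_{p,\rho}$ are $s$-close. By Theorem 4.3, a draw at temperature $\tau$ costs $s^2/\tau$. Algorithm 1 makes $T$ draws of cost $\bar\mu/T$ each.

For Algorithm 2, let $y,\tilde y$ minimize the two versions $Q,\tilde Q$ of $Q_{p,\rho}$. Since $G_{\tilde Q}(\tilde y,0)=0$, closeness gives

$$\tfrac\rho2\|\tilde y-y\|^2\le Q(\tilde y)-Q(y)=G_Q(\tilde y,0)\le s^2.$$

So the residual $r_{p,\rho}$ has sensitivity at most $s$.

The thresholds in step 2 are public apart from $\xi_p$. Hence the tests made while $j_p=j$ form one run of Lemma 2.3 with $\epsilon=s\sqrt{2/\tau_j}$, possibly ended early by a public condition. This run costs $s^2/\tau_j$. It is followed by at most two draws of the same cost. Only counters $j\le T$ are used, so the total is at most $\sum_{j\le T}3s^2/\tau_j\le\bar\mu$. ∎

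## 5. Convergence analysis

### 5.1. Assumptions

**Assumption 5.1.** There are public constants $U,\gamma>0$ such that:

(i) $\|y\|\le U$ for all $y\in\mathcal Y_p$ and all $p$;

(ii) an optimal cut $w^*$ has multipliers $\lambda_p^*\in\partial V_p(A_pw^*)$ with $\sum_pA_p^\top\lambda_p^*=0$ and $\|\lambda_p^*\|\le\gamma/2$.

These correspond to the boundedness and multiplier assumptions of [19]. Privacy does not depend on them.

After $w$ is published, each agent solves its own minimization in

$$
\mathrm{Err}(w):=\sum_{p=1}^P\min_{z_p\in\mathcal W_p}\big\{f_p(z_p)+\gamma\|A_pw-B_pz_p\|\big\}-F^* \tag{5.1}
$$

and keeps the solution. As in joint DP [14], this final $z_p$ is not released.

Criterion (5.1) is that of [19], with the consensus violation summed over agents. Let $S$ denote this sum. Assumption 5.1(ii) gives $\sum_pf_p(z_p)-F^*\ge-\gamma S/2$. Therefore $|\sum_pf_p(z_p)-F^*|\le\mathrm{Err}(w)$ and $S\le2\,\mathrm{Err}(w)/\gamma$.

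### 5.2. Main results

We begin with the benchmark of a trusted server.

**Theorem 5.2.** The draw $w\sim\mathrm{Gibbs}(\sum_pV_p\circ A_p,\nu)$ is $\bar\mu$-zCDP and exactly feasible for (1.1). It satisfies

$$\mathbb E\,\mathrm{Err}(w)\le\mathbb E\sum_pV_p(A_pw)-F^*\le k\nu .$$

*Proof.* See Appendix A. ∎

**Theorem 5.3.** Under Assumption 5.1, the output of Algorithm 1 with $\rho=\gamma/U$ satisfies

$$\mathbb E\,\mathrm{Err}(w)\le P\gamma U/T+KT\nu.$$

*Proof.* See Appendix B. ∎

The best $T$ gives $O(\sqrt{PK\gamma U\nu}+K\nu)$. Our main result is nearly linear in $\nu$ and involves the scale $\gamma U$ only through logarithms.

**Theorem 5.4.** Let Assumption 5.1 hold and put $\Lambda=\ln(3KR)$. Algorithm 2 uses $O(K\Lambda)$ rounds, and its output satisfies

$$\mathbb E\,\mathrm{Err}(w)\le C\,K(\kappa+\Lambda^2)\Lambda^3\,\nu$$

for an absolute constant $C$.

*Proof.* See Appendix C. ∎

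Objectives without curvature are handled by regularization.

**Corollary 5.5.** In place of the gap sensitivity assumption, suppose that each $f_p-\tilde f_p$ is $\Delta$-Lipschitz and each $\mathcal W_p$ has diameter at most $D$. Add $\frac\alpha2\|z_p-z_p^0\|^2$ to $f_p$, with $z_p^0\in\mathcal W_p$ public. For suitable $\alpha$, a trusted server attains expected error $\Delta D\sqrt{kP/\bar\mu}$ in the original model. If the regularized model satisfies Assumption 5.1, Algorithm 2 attains $\tilde O(P\kappa\Delta D/\sqrt{\bar\mu})$.

*Proof.* Regularization costs at most $P\alpha D^2/2$ in (5.1), and Lemma 4.2(d) gives $\nu=\Delta^2/(2\alpha\bar\mu)$. Take $\alpha=(\Delta/D)\sqrt{k/(P\bar\mu)}$ in Theorem 5.2 and $\alpha=\kappa\Delta/(D\sqrt{\bar\mu})$ in Theorem 5.4. ∎

## 6. Lower bounds

In both constructions, the sets $\mathcal Y_p$ are powers of a common interval and $V_p$ is $\gamma$-Lipschitz on $\mathcal Y_p$. Let $\Pi$ clip each coordinate to that interval. Then

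$$\mathrm{Err}(w)\ge\sum_pV_p(A_p\Pi w)-F^*,$$

so we may assume that the output is already clipped. Assumption 5.1 holds with $\lambda^*=0$.

### 6.1. Arbitrary private algorithms

**Theorem 6.1.** Let $\bar\mu\le1/2$. For every choice of $A_1,\dots,A_P$, there is a model of the form (1.2) on which every $\bar\mu$-zCDP mechanism has $\mathbb E\,\mathrm{Err}(w)\ge k\nu/128$ for some data. This includes mechanisms run by a trusted server.

*Proof.* We use the standard hypercube argument. Let $m=\lfloor(2\bar\mu)^{-1/2}\rfloor$ and $M=m\beta$, so that $M^2\ge\nu/8$. Take $\mathcal W_p=[0,M]^{k_p}$, $B_p=I$, and $\gamma=2M\sqrt\kappa$. For each coordinate $i$, give one agent that selects it the loss $(w_i-d_i)^2$, with $d_i\in[0,M]$. Then $\mathrm{Err}(w)\ge\|w-d\|^2$.

Draw $d$ uniformly from $\{0,M\}^k$. By Lemma 2.2 and Pinsker's inequality, flipping $d_i$ changes the output law by at most $1/2$ in total variation. Hence $|w_i-d_i|\ge M/2$ with probability at least $1/4$. The expected error is at least $kM^2/16\ge k\nu/128$. ∎

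If each cut variable joins at most two zones, then $K\le2k$. Theorem 5.4 is then within a factor $\tilde O(\kappa)$ of this bound for every network topology.

### 6.2. Gradient and objective perturbation

For (1.2), a *Gaussian gradient method* accesses $d_p$ only through finitely many answers $\nabla f_p(z^t)+\xi^t$, where $\xi^t\sim\mathcal N(0,\sigma_t^2I)$ are independent. The query points may be adaptive. The variances are fixed in advance and obey the composition rule $\sum_t(2\beta)^2/(2\sigma_t^2)\le\bar\mu$. The output $w$ is any randomized function of the answers.

This class contains Gaussian perturbation of the demands. It also contains the Gaussian version of the algorithm of [19], with its moments accounting, because the subproblem there depends on the data only through the noisy gradient. Step sizes, penalties, and the numbers of rounds and local updates are unrestricted. Criterion (5.1) even grants these methods a final noiseless solve of the interior.

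**Theorem 6.2.** There are absolute constants $c,n_0>0$ with the following property. For all $n\ge n_0$ and $P\ge1$, there is a model of the form (1.2) with $\kappa=1$, $n_p=n+1$, and $R=O(n\ln n)$ on which every Gaussian gradient method has, for some data,

$$\mathbb E\,\mathrm{Err}(w)\ge c\,Pn\nu/\ln n .$$

On the same model, Algorithm 2 has expected error $O(P\nu\ln^5(Pn))$.

*Proof.* Let $L$ be the least even integer with $2^L\ge4n$. Put $\sigma^2=\nu/2$ and $M=\sigma\sqrt L/4$.

By [5, Lemma 1] and Bernstein's theorem on approximating $|t|$, there are laws $\pi_0,\pi_1$ on $[-M,M]$ whose first $L$ moments agree and for which

$$\int|t|\,d\pi_1-\int|t|\,d\pi_0\ge c_0M/L,$$

with $c_0>0$ absolute. Put $m_b=\int t_+\,d\pi_b$ and $g=m_1-m_0$. The means agree, so $c_0M/(2L)\le g\le M$.

Give each zone its own cut variable $y$, demands $d\in[-M,M]^n$, and

$$\mathcal W_p=\{(x,y)\in[-M,M]^{n+1}:x_i\le y\ \ \forall i\},\qquad f_p=\|x-d\|^2+n(m_0+m_1)y.$$

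Thus $y$ is a purchased capacity that limits every served load. The value function is

$$V(y)=\sum_i(d_i-y)_+^2+n(m_0+m_1)y .$$

It is $6nM$-Lipschitz, and its derivative is $2n$-Lipschitz. We take $U=M$ and $\gamma=6nM$, so $R=O(nL)$.

Independently for each zone, draw a fair bit $b$ and then $d\sim\pi_b^{\otimes n}$. It suffices to bound the expected error in one zone.

*The method cannot learn $b$.* Each answer is equivalent to observing $d+\mathcal N(0,\sigma_t^2I/4)$. The precisions sum to at most $2/\nu$. By sufficiency, all answers can be simulated from one observation $d+\mathcal N(0,\sigma^2I)$.

The likelihood ratio of $\mathcal N(u,1)$ to $\mathcal N(0,1)$ is $\sum_ju^jH_j/j!$, where the Hermite polynomials $H_j$ are orthogonal with squared norms $j!$. Here $u=d_i/\sigma$ satisfies $u^2\le L/16$. By Cauchy–Schwarz and moment matching, the two laws of one observed coordinate have total variation distance at most

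$$\Big(\sum_{j>L}\frac{(L/16)^j}{j!}\Big)^{1/2}\le\Big(\sum_{j>L}4^{-j}\Big)^{1/2}\le2^{-L}.$$

For all $n$ coordinates, the distance is at most $1/4$. Hence the event

$$\mathcal E=\{b=0,\ w_p\ge0\}\cup\{b=1,\ w_p<0\}$$

has probability at least $3/8$.

*The bit determines the side of the optimum.* The derivative $V'(0)=n(m_0+m_1)-2\sum_i(d_i)_+$ has conditional mean $(-1)^bng$. By Hoeffding's inequality, it deviates by more than $ng/2$ with probability at most $2e^{-ng^2/(8M^2)}$. This is at most $1/8$ for $n\ge n_0$.

Suppose there is no such deviation and $b=0$. Then $V(y)\ge V(0)$ for $y\ge0$, while smoothness gives $V(-g/4)\le V(0)-ng^2/16$. The case $b=1$ is symmetric. So, with probability at least $1/4$, the event $\mathcal E$ occurs and the zone loses at least $ng^2/16$. Finally, $g^2\ge c_0^2\nu/(128L)$. ∎

## 7. Conclusion

When agents need to agree only on a cut, the cost of privacy is governed by that cut. The usual sensitivities hide this fact, because eliminating variables can inflate them without bound. The gap sensitivity is stable under elimination. It gives the optimal error with a trusted server and, for bounded $\kappa$, the optimal error up to logarithms without one.

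We have not determined whether the extra factor $\kappa$ in Theorem 5.4 is necessary. The analysis also assumes convexity, data-independent constraints, and exact sampling. We make no claim about running time and report no experiments.

## Appendix A. Proof of Theorem 5.2

We use the standard scaling bound for log-concave densities.

**Lemma A.1.** Let $Q$ be $\rho$-strongly convex on $\mathbb R^m$, with $\rho\ge0$. Let $y\sim\mathrm{Gibbs}(Q,\tau)$ and $u\in\operatorname{dom}Q$. Then

$$\mathbb E\big[Q(y)-Q(u)+\tfrac\rho2\|y-u\|^2\big]\le m\tau,\qquad\mathbb E\,e^{(Q(y)-Q(u))/(2\tau)}\le2^m.$$

*Proof.* Put $y_\theta=(1-\theta)y+\theta u$. A change of variables gives $\mathbb E\,e^{(Q(y)-Q(y_\theta))/\tau}\le(1-\theta)^{-m}$. Strong convexity gives

$$Q(y)-Q(y_\theta)\ge\theta\big[Q(y)-Q(u)+\tfrac{\rho(1-\theta)}2\|y-u\|^2\big].$$

For the first claim, apply Jensen's inequality and let $\theta\to0$. For the second, take $\theta=1/2$. ∎

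By Lemma 4.2(b) and (c), changing one agent's data to a neighbor leaves $\sum_pV_p\circ A_p$ $s$-close to its former value. Theorem 4.3 gives privacy. The draw lies in the domain, so it is feasible. Lemma A.1 with $u=w^*$ and $\rho=0$ gives the error bound. ∎

## Appendix B. Proof of Theorem 5.3

Stack the agents' variables and the matrices $A_p$. Write $V(y)=\sum_pV_p(y_p)$, $y^*=Aw^*$, and $a=Aw^{t+1}$. Let $Q^t$ be the sum of the objectives sampled in round $t$. Expanding the squares gives

$$
\begin{aligned}
N_t&:=Q^t(y^{t+1})-Q^t(y^*)+\tfrac\rho2\|y^{t+1}-y^*\|^2\\
&=V(y^{t+1})-F^*-\langle\lambda^{t+1},y^{t+1}-y^*\rangle .
\end{aligned}
$$

Lemma A.1 gives $\mathbb EN_t\le KT\nu$.

Optimality of $w^{t+1}$ gives $\langle\lambda^{t+1}+\rho(y^{t+1}-y^t),a-y^*\rangle=0$. Therefore, for every $\lambda$,

$$
\begin{aligned}
&V(y^{t+1})-F^*+\langle\lambda,a-y^{t+1}\rangle\\
&\quad=N_t+\langle\lambda-\lambda^{t+1},a-y^{t+1}\rangle+\rho\langle y^t-y^{t+1},a-y^*\rangle\\
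&\quad=N_t+\tfrac1{2\rho}\big(\|\lambda-\lambda^t\|^2-\|\lambda-\lambda^{t+1}\|^2\big)+\tfrac\rho2\big(\|y^t-y^*\|^2-\|y^{t+1}-y^*\|^2-\|a-y^t\|^2\big).
\end{aligned}
$$

Average over $t$, use the convexity of $V$, and maximize over $\|\lambda_p\|\le\gamma$. On every sample path, the output satisfies

$$\mathrm{Err}(w)\le\frac1T\sum_tN_t+\frac{P(\gamma^2/\rho+\rho U^2)}{2T}.$$

Set $\rho=\gamma/U$ and take expectations. ∎

## Appendix C. Proof of Theorem 5.4

Write $w_p=A_pw$. Define $x^*=(w^*,\lambda^*,q^*)$ with $q_p^*=\langle\lambda_p^*,w_p^*\rangle$. Assumption 5.1 gives $x^*\in\Omega_1$ and

$$q_p^*=V_p(w_p^*)+V_p^*(\lambda_p^*). \tag{C.1}$$

### C.1. A good event

Expanding (2.1) gives the identity

$$
Q_{p,\rho}(y)+Q^\circ_{p,\rho}(\eta)+\langle\lambda_p,w_p\rangle=G_{V_p}(y,\eta)+\tfrac1{2\rho}\|\eta-\lambda_p-\rho(w_p-y)\|^2=:X(y,\eta). \tag{C.2}
$$

The function $X$ is nonnegative. It vanishes at $y=y_{p,\rho}$ and $\eta=\lambda_p+\rho(w_p-y_{p,\rho})$, since this $\eta$ lies in $\partial V_p(y_{p,\rho})$. Hence $X$ is the sum of the suboptimalities of $y$ and $\eta$ in the two subproblems. By Lemma A.1 and Markov's inequality, a pair drawn with counter $j$ satisfies

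$$\mathbb P\big(X(\hat y,\hat\lambda)>\omega_j\big)\le4^\kappa e^{-\omega_j/(2\tau_j)}\le e^{-\ell}.$$

A Laplace variable exceeds $\ell$ times its scale in absolute value with probability $e^{-\ell}$. The algorithm draws at most $T$ pairs and $PTJ+P+T$ Laplace variables, which is at most $4PTJ$ draws in all. With probability at least $1-1/R$, therefore, every pair and every test satisfy

$$X(\hat y,\hat\lambda)\le\omega_j,\qquad|\xi-\xi_p|\le3\ell\sqrt{2\tau_j}\le\sqrt{\omega_j}.$$

We work on this event until Section C.5. Writing $\omega=\omega_{j_p}$, step 2 gives

$$
\begin{aligned}
p\text{ objects with }\rho\ &\Longrightarrow\ r_{p,\rho}^2\ge2h_p+8\omega,\\
p\text{ is polled and does not object}\ &\Longrightarrow\ r_{p,\rho_i}^2\le4h_p+24\omega\quad\forall i<J.
\end{aligned}\tag{C.3}
$$

The first line is trivial when $2h_p+8\omega\le0$. The second follows by squaring $r_{p,\rho_i}\le\sqrt{2h_p+8\omega}+2\sqrt\omega$.

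### C.2. Inequalities for a fixed objection

The Fenchel–Young inequality gives $\langle\hat\lambda,w_p^*\rangle\le V_p(w_p^*)+V_p^*(\hat\lambda)$ and $\langle\lambda_p^*,\hat y\rangle\le V_p(\hat y)+V_p^*(\lambda_p^*)$. Together with (C.1) and (C.2), this yields

$$\phi(x^*)\le G_{V_p}(\hat y,\hat\lambda)\le\omega. \tag{C.4}$$

At the centroid, put $a=\sqrt{\rho/2}\,(w_p-\hat y)$ and $b=(\hat\lambda-\lambda_p)/\sqrt{2\rho}$. By (C.2), $\|a-b\|^2\le\omega$. Strong convexity of $Q_{p,\rho}$ gives $\frac\rho2\|\hat y-y_{p,\rho}\|^2\le\omega$, so $r_{p,\rho}^2\le2\|a\|^2+2\omega$. Using (C.3), we obtain

$$
\phi(x^t)=2\langle a,b\rangle-h_p\ \ge\ \|a\|^2-\omega-h_p\ \ge\ \tfrac12r_{p,\rho}^2-2\omega-h_p\ \ge\ 2\omega. \tag{C.5}
$$

Identity (C.2) also gives $\|\hat\lambda\|\le\gamma+2\rho U+\sqrt{2\rho\omega}$. Since $\rho U^2\le2^{J-1}\nu\le R^2\nu$ and $\nu\le\omega$,

$$
\max_{\Omega_1}\phi-\min_{\Omega_1}\phi\ \le\ 2U\|\hat\lambda\|+4\gamma U\ \le\ 6\gamma U+6\rho U^2+\omega\ \le\ 12R^2\omega. \tag{C.6}
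$$

### C.3. Number of objections

By (C.4)–(C.6), every cutting plane retains the set $x^*+(12R^2)^{-1}(\Omega_1-x^*)$. The dimension of $\Omega_1$ is at most $k+K+P\le3K$. The retained set therefore has at least a fraction $(12R^2)^{-3K}$ of the volume of $\Omega_1$, measured in its affine hull.

By (C.4) and (C.5), $\phi$ is not constant on that hull. Grünbaum's theorem [12] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The number of objections is thus at most

$$\frac{3K\ln(12R^2)}{-\ln(1-1/e)}<T.$$

So the algorithm stops in step 3, and at that time $\sum_pj_p\le P+T\le2T$.

### C.4. Error at termination

Fix $p$ and let $M_i=\min Q_{p,\rho_i}$ for $0\le i\le J$. Evaluating $Q_{p,\rho_0}$ at a minimizer of $V_p-\langle\lambda_p,\cdot\rangle$ gives

$$M_0\le-V_p^*(\lambda_p)+2\rho_0U^2=-V_p^*(\lambda_p)+2\nu.$$

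Evaluating $Q_{p,\rho_{i+1}}$ at $y_{p,\rho_i}$ gives $M_{i+1}\le M_i+r_{p,\rho_i}^2$. By (C.3),

$$M_J\le-V_p^*(\lambda_p)+2\nu+J(4h_p+24\omega_{j_p}).$$

Let $y=y_{p,\rho_J}$ and $\delta=\|y-w_p\|$. Since $\|\lambda_p\|\le\gamma$ and $\rho_J\ge\gamma^2/\nu$,

$$V_p(y)+\gamma\delta\le M_J+\langle\lambda_p,w_p\rangle+2\gamma\delta-\tfrac{\rho_J}2\delta^2\le M_J+\langle\lambda_p,w_p\rangle+2\nu.$$

Now sum over $p$. The equations defining $\Omega_1$ give $\sum_p\langle\lambda_p,w_p\rangle=0$ and $\sum_ph_p=0$. Weak duality gives $-\sum_pV_p^*(\lambda_p)\le F^*$. Hence

$$
\mathrm{Err}(w)\le4P\nu+24J\sum_p\omega_{j_p}\le4P\nu+144\,JT(1+\ln T)(3\kappa+18\ell^2)\,\nu .
$$

### C.5. Taking expectation

On every sample path, substituting an optimal solution into (5.1) gives $\mathrm{Err}(w)\le2P\gamma U$. The complement of the good event therefore adds at most $2P\gamma U/R\le2P\nu$ to the expectation. Finally, $P\le K$, $T=O(K\Lambda)$, and each of $J$, $\ell$, and $1+\ln T$ is $O(\Lambda)$. ∎
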